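\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\e}{{\rm e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fb}{{\rm fb}}

\begin{document}
\title{The information capacity of the refractory neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

In the standard model of an auditory nerve fiber the firing intensity at time $t$ is $s(t)r(t-x)$, where $s$ is the stimulus, $r$ the refractory function and $x$ the time of the last spike. We determine how much information such a neuron can transmit. If $r$ is non-decreasing with limit one and the stimulus is restricted only by $0\le s\le A$, the Shannon capacity is the positive root $C$ of
$$
A\int_0^\infty r(u)\e^{-Cu}\,du=\e .
$$
The sender does not see the spikes and so does not know the refractory state. Nevertheless, showing the spikes to the sender would not increase the capacity. The reason is a time reversal identity, which also gives an explicit optimal stimulus.

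The identity extends to finite networks with separate stimuli and multiplicative inhibition, with arbitrary delays and memory. Their capacity is the pressure of a one-dimensional repulsive gas at activity $A/\e$. We prove the strong converse and find the exact error exponent on an interval of rates below capacity. When the pressure is differentiable, as it is for the refractory neuron, we also find the capacity at a limited firing rate.

For a single neuron with spontaneous activity we compute the capacity with feedback only. In that case feedback strictly helps whenever there is a relative but no absolute refractory period.

\section{Introduction}

Aalto, Reimann and Saksman \cite{ars} describe the auditory pathway as a sequence of transformations of firing densities, designed for the study of time and intensity coding. Their first element is the refractory neuron, a model that has long been used for recordings from the auditory nerve \cite{gaumond}. They allow a general monotone refractory function and analyze the response to constant and periodic signals; see also \cite{deger}. Everything that is heard must pass through neurons of this kind. In this paper we ask how much can pass, and which stimuli carry the most.

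The question of the capacity of a neuron goes back to MacKay and McCulloch \cite{mackay}. Without refractoriness the neuron is the Poisson channel. Its capacity $A/\e$ was found by Kabanov \cite{kabanov} and Davis \cite{davis}, and its error exponent by Wyner \cite{wyner}. Feedback does not increase this capacity, and the optimal stimulus flickers rapidly and independently between $0$ and $A$. These results are applied to neurons in \cite{kostal}. Ikeda and Manton \cite{ikeda} allow non-exponential interspike intervals, but treat each interval as one use of a memoryless channel.

A sound source, however, does not know when the nerve has fired. The refractory neuron is thus a channel with memory whose state is hidden from the sender, and for such channels the capacity is rarely known. One route is to show that the output law which is optimal with feedback can also be produced without it. This was done for the exponential queue by Anantharam and Verd\'u \cite{av}, using Burke's theorem \cite{burke}, and for binary channels whose state is the previous output by Permuter, Asnani and Weissman \cite{post}. Further finite-state cases are treated in \cite{thomas,zhang}. We also recall work of Q.~Ding and V.~Anantharam on a ``single neuron channel'' with refractoriness, which we have not been able to consult. We claim no novelty for a purely absolute refractory period, where the classical flicker suffices, or for the bounds with feedback, which use known methods.

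Our contribution is to reach these bounds without feedback, for every bounded monotone refractory function and for networks with multiplicative inhibition. We modulate the flicker by a random envelope in which the recovery of the neuron runs backwards in time. The spike train is then exactly a Gibbs point process (Theorem \ref{reversal}). For a single neuron the construction was suggested by Kingman's on--off description of the Cox processes that are renewal processes \cite{kingman}. Its proof is a reversibility argument in the spirit of Burke's theorem. The identity holds on every finite time interval, so that no ergodic theory is needed, and it is precise enough to give the error exponent as well as the capacity.

As in the theory of the Poisson channel, we put no limit on the bandwidth of the stimulus. For a fiber driven through a real cochlea our formulas are therefore upper bounds within the model. The exact results without feedback also require that the stimulus can be switched off. Section \ref{spont} shows that this is a real restriction.

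\section{Stochastic processes for neural coding}

We observe $N$ neurons during the time $(0,T]$. A spike is a pair $z=(t,i)$ of a time and a neuron, and $\int dz$ stands for $\sum_i\int_0^Tdt$. A \emph{pattern} $\eta$ is a finite set of spikes with distinct times, and $|\eta|$ is their number. We integrate over patterns by
$$
\int F(\eta)\,d\eta=\sum_{n\ge0}\int_{t_1<\dots<t_n}F(\{z_1,\dots,z_n\})\,dz_1\cdots dz_n .
$$
All functions are assumed measurable. A function $h(z|\eta)$ is \emph{predictable} if it depends on $\eta$ only through the spikes strictly earlier than $z$.

We use two standard facts (\cite{daley}, Chapter 7, and \cite{bremaud}). If $h\ge0$ is bounded and predictable, the point process with intensity $h$ has the probability density
\begin{equation}\label{density}
\prod_{z\in\eta}h(z|\eta)\,\exp\Big(-\int h(z|\eta)\,dz\Big).
\end{equation}
In particular, (\ref{density}) has integral one. If $f$ is predictable and $f^2h$ is bounded, then under this law
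\begin{equation}\label{mart}
\sum_{z\in\eta}f-\int fh\,dz\quad\text{has mean $0$ and variance}\quad \E\int f^2h\,dz .
\end{equation}
Both facts remain true if the points carry an additional mark from a standard probability space, whose measure is then included in $dz$.

In our models $h=sr$, where $r$ describes the neurons and $s$ is the input. We write $p_s$ for the density (\ref{density}). A \emph{stimulus} is a function $s(z)$ with values in $[0,A]$. A \emph{strategy} is a predictable function $s(z|\eta)$ with values in $[0,A]$.

A \emph{code} consists of $M$ stimuli $s_1,\dots,s_M$ and a partition of the patterns into decoding sets $S_1,\dots,S_M$. Its error probability is
$$
\varepsilon=1-\frac1M\sum_{m}\int_{S_m}p_{s_m}(\eta)\,d\eta .
$$
A \emph{feedback code} may use strategies in place of stimuli. The code has rate $R\ge 0$ if $M=\lceil\e^{RT}\rceil$. Let $\varepsilon(T,R)$ and $\varepsilon_\fb(T,R)$ be the infima of $\varepsilon$ over codes and over feedback codes of rate $R$. The capacities $C$ and $C_\fb$ are the suprema of the rates for which these quantities tend to zero as $T\to\infty$. They are measured in nats per unit time, and $C\le C_\fb$.

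\section{The refractory neuron}

\subsection{The model}

Here $N=1$. Let $r:(0,\infty)\to[0,1]$ be non-decreasing with $r(\infty)=1$. Any other positive finite limit can be absorbed in $A$, and we may take $r$ right continuous. The \emph{age} $a(t)$ is the time since the last spike before $t$. The neuron starts fully recovered, so $a(t)=\infty$ up to the first spike. As in \cite{ars}, the firing intensity is $s(t)r(a(t))$. We put
$$
\hat r(\gamma)=\int_0^\infty r(u)\e^{-\gamma u}du,\qquad H(u)=\int_0^ur(v)\,dv .
$$
On $(0,\infty)$ the function $\hat r$ is smooth, has negative derivative, and decreases from $\infty$ to $0$.

\subsection{The capacity}

\begin{theorem}\label{single}
For the refractory neuron with inputs in $[0,A]$ we have $C=C_\fb$, and $C$ is the unique positive solution of
\begin{equation}\label{main}
A\,\hat r(C)=\e .
\end{equation}
At rates above $C$ the probability of correct decoding tends to zero exponentially in $T$, even with feedback.
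\end{theorem}

This is a special case of Theorem \ref{capacity} below. For $r\equiv1$ we recover $C=A/\e$. An absolute refractory period $\rho$ gives $C\e^{C\rho}=A/\e$. The example in \cite{ars} has $r(u)=1-\e^{-u/\rho_R}$ for $u\ge\rho_A$ and $r(u)=0$ before. It leads to
$$
\e^{-C\rho_A}\Big(\frac1C-\frac{\e^{-\rho_A/\rho_R}}{C+1/\rho_R}\Big)=\frac{\e}{A},
$$
and for $\rho_A=0$ to
$$
C=\frac{\sqrt{1+4A\rho_R/\e}-1}{2\rho_R}.
$$

\subsection{The optimal stimulus}

Our stimuli flicker between $0$ and $A$, and we call their local mean the \emph{envelope}. For the Poisson channel a constant envelope is optimal. The following remark, which is not used in the proofs, explains why this fails here.

A constant envelope $x$ produces interspike intervals with density $f_x=xr\e^{-xH}$ and some mean $1/q_x$. Each spike contributes $\log(A/x)$ to the log-likelihood ratio, which gives the rate $q_x\log(A/x)$. By (\ref{main}), $f_*(u)=(A/\e)r(u)\e^{-Cu}$ is a probability density, and
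$$
C-q_x\log\frac Ax=q_x\int f_x\log\frac{f_x}{f_*}\ \ge 0 .
$$
Equality forces $H$ to be affine where $r>0$. So it occurs only if there is no relative refractory period.

The envelope that we construct equals $A/\e$ except on a random family of disjoint pauses $(t_j-b_j,t_j)$, where it vanishes. The probability of a family is proportional to $\prod_j (A/\e)\,dt_j\,dr(b_j)$. Thus the refractory function, read as a distribution function, supplies the lengths of the pauses. This is where its monotonicity is needed.

\subsection{Spontaneous activity}\label{spont}

In \cite{ars} the spontaneous activity is included in the input. Accordingly, let $0<\sigma<A$ and let $C^\sigma$, $C^\sigma_\fb$ be the capacities for inputs with values in $[\sigma,A]$. Put
$$
\mu=\frac{A}{\e}\Big(\frac A\sigma\Big)^{\sigma/(A-\sigma)},\qquad
\beta=\frac{A\sigma}{A-\sigma}\log\frac A\sigma .
$$

\begin{theorem}\label{dark}
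For the refractory neuron the following hold.
\begin{enumerate}
\item[(i)] $C^\sigma_\fb$ is the unique positive solution $c$ of
$\ \mu\int_0^\infty r(u)\e^{-cu-\beta H(u)}du=1$.
\item[(ii)] If $\int_0^\infty(1-r)<\infty$, then $C^\sigma\to C$ as $\sigma\to0$.
\item[(iii)] If $r(u)>0$ for all $u>0$ and $r\not\equiv1$, then $C^\sigma<C^\sigma_\fb$.
\end{enumerate}
\end{theorem}

The proof is in Appendix 3. Feedback is useless with spontaneous activity alone \cite{kabanov,davis}, and by Theorem \ref{single} it is useless with refractoriness alone. Part (iii) shows that it can help when the two are combined. We do not determine $C^\sigma$ itself.

\section{Inhibitory networks: a general model}

\subsection{The network}

Let $(B,\nu)$ be a standard probability space. For neurons $i,j$ and $b\in B$ let $g_{ij}(b,u)\in[0,1]$ be given, with $g_{ij}(b,u)=1$ for $u\le0$. For $z=(t,i)$ and $z'=(t',j)$ write $g_b(z,z')=g_{ij}(b,t-t')$. An \emph{inhibitory network} is the process with intensity $s\,r(z|\eta)$, where
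\begin{equation}\label{network}
r(z|\eta)=\int_B\ \prod_{z'\in\eta}g_b(z,z')\ \nu(db).
\end{equation}
Each neuron has its own input $s(t,i)\in[0,A]$, and the receiver sees all spikes. The class contains the following models.

\begin{enumerate}
\item[(a)] The refractory neuron. Take $B=[0,\infty)$ and $\nu([0,u])=r(u)$. For $u>0$ let $g(b,u)=1$ if $b\le u$ and $g(b,u)=0$ otherwise. The product in (\ref{network}) is the indicator of $b\le a(t)$, so $r(t|\eta)=r(a(t))$.
\item[(b)] The generalized linear models of \cite{truccolo} with exponential link and inhibitory filters. Here $B$ is a point and
$$
r((t,i)|\eta)=\exp\Big(-\sum_{(t',j)\in\eta,\ t'<t}k_{ij}(t-t')\Big),\qquad 0\le k_{ij}\le\infty .
$$
This allows adaptation accumulated over all earlier spikes, and recurrent inhibition with any delays.
\item[(c)] Products and mixtures of functions of the form (\ref{network}), for example refractory neurons that inhibit each other.
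\end{enumerate}

\subsection{The pressure}

For $\lambda>0$ define
$$
w(\eta)=\prod_{z\in\eta}r(z|\eta),\qquad
Z_T(\lambda)=\int\lambda^{|\eta|}w(\eta)\,d\eta,\qquad
Q_\lambda(\eta)=\frac{\lambda^{|\eta|}w(\eta)}{Z_T(\lambda)} .
$$
This is the Gibbs law of a gas with activity $\lambda$. In example (b) its pair potential is $k_{ij}$.

Clearly $1\le Z_T(\lambda)\le\e^{N\lambda T}$. Removing spikes from $\eta$ can only increase $r(z|\eta)$, and hence $Z_{T+T'}\le Z_TZ_{T'}$. So the \emph{pressure}
$$
\Gamma(\lambda)=\lim_{T\to\infty}\frac1T\log Z_T(\lambda)\in[0,N\lambda]
$$
exists. The functions $\log Z_T$ are non-decreasing and convex in $\log\lambda$. The same then holds for $\Gamma$, which is therefore continuous, and the convergence is locally uniform.

For the refractory neuron, integration over the successive intervals gives
$$
\int_0^\infty\e^{-\gamma T}Z_T(\lambda)\,dT=\frac1\gamma+\frac{\lambda}{\gamma^2}\sum_{n\ge0}\big(\lambda\hat r(\gamma)\big)^n,\qquad\gamma>0 .
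$$
The left side is finite for $\gamma>\Gamma(\lambda)$ and infinite for $\gamma<\Gamma(\lambda)$. Consequently
\begin{equation}\label{malthus}
\lambda\,\hat r(\Gamma(\lambda))=1 ,
\end{equation}
and in this case $\Gamma$ is differentiable.

\subsection{Time reversal}

Let $\xi$ be an auxiliary pattern whose points $(z,b)$ carry marks $b\in B$. The measure $d\xi$ includes a factor $\nu(db)$ for each point. Define an envelope and a weight by
$$
x_\xi(z')=\lambda\prod_{(z,b)\in\xi}g_b(z,z'),\qquad
v(\xi)=\prod_{(z,b)\in\xi}x_\xi(z).
$$
A spike lowers the excitability at later times, whereas a point of $\xi$ lowers the envelope at earlier times. Note that $0\le x_\xi\le\lambda$.

\begin{theorem}\label{reversal}
For every inhibitory network and all $T,\lambda>0$, the function $v/Z_T(\lambda)$ is a probability density. If $\xi$ has this law, then for every pattern $\eta$
\begin{equation}\label{dual}
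\E\Big[\prod_{z\in\eta}x_\xi(z)\,\exp\Big(-\int x_\xi(z)r(z|\eta)\,dz\Big)\Big]=\frac{\lambda^{|\eta|}}{Z_T(\lambda)} .
\end{equation}
In particular, the network driven by the random input $x_\xi$, which is chosen in advance, has the output law $Q_\lambda$.
\end{theorem}

The proof is in Appendix 1.

\subsection{The capacity}

For $\theta>0$ put
$$
\lambda_\theta=A\,\theta^{1/(1-\theta)},\qquad \lambda_1=A/\e .
$$
These are the R\'enyi capacities per unit time of the Poisson channel \cite{renyi}. The function $\lambda_\theta$ is continuous and increasing, $\lambda_{1/2}=A/4$, and
\begin{equation}\label{lam}
\lambda_\theta^{1-\theta}=\theta A^{1-\theta}\quad(\theta>0),\qquad
\lambda_\theta\le\theta A\le\e\lambda_\theta\quad(0<\theta\le1).
\end{equation}

\begin{theorem}\label{capacity}
Consider an inhibitory network with inputs in $[0,A]$, and let $T>0$ and $M\ge1$.
\begin{enumerate}
\item[(i)] For $\frac12\le\theta<1$ there is a code without feedback with $M$ messages and
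$$
\varepsilon\le\big(M/Z_T(\lambda_\theta)\big)^{(1-\theta)/\theta}.
$$
\item[(ii)] For $\theta>1$ every feedback code with $M$ messages satisfies
$$
1-\varepsilon\le\big(Z_T(\lambda_\theta)/M\big)^{(\theta-1)/\theta}.
$$
\end{enumerate}
Consequently
$$
C=C_\fb=\Gamma(A/\e),
$$
and $1-\varepsilon_\fb(T,R)$ tends to zero exponentially for $R>C$.
\end{theorem}

This is also proved in Appendix 1. Together with (\ref{malthus}) it gives Theorem \ref{single}.

\subsection{Limited firing rate}

Spikes cost energy. For $q>0$ let $C(q)$ and $C_\fb(q)$ be the capacities for codes whose expected number of spikes, averaged over the messages, is at most $qT$.

\begin{theorem}\label{cost}
For an inhibitory network with inputs in $[0,A]$ and differentiable pressure,
$$
C(q)=C_\fb(q)=\inf_{0<\lambda\le A/\e}\Big\{\Gamma(\lambda)+q\log\frac{A}{\e\lambda}\Big\}.
$$
For the refractory neuron this equals $\inf_{0<\gamma\le C}\{\gamma+q\log(A\hat r(\gamma)/\e)\}$.
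\end{theorem}

\subsection{The error exponent}

The error exponent tells how long one has to listen in order to reach a given reliability. Put
$$
E(R)=\sup_{0<\theta<1}\frac{1-\theta}{\theta}\big(\Gamma(\lambda_\theta)-R\big).
$$

\begin{theorem}\label{exponent}
For an inhibitory network with inputs in $[0,A]$ and $0<R<C$,
\begin{equation}\label{sp}
\limsup_{T\to\infty}-\frac1T\log\varepsilon_\fb(T,R)\le E(R).
\end{equation}
If in addition $R\ge\Gamma(A/4)$, then
$$
\lim_{T\to\infty}-\frac1T\log\varepsilon(T,R)=\lim_{T\to\infty}-\frac1T\log\varepsilon_\fb(T,R)=E(R).
$$
\end{theorem}

If $C>0$, then $\Gamma(A/4)<C$, because $\Gamma$ is convex in $\log\lambda$ and $\Gamma(0+)=0$. So the second statement covers an interval of rates. Theorems \ref{cost} and \ref{exponent} are proved in Appendix 2.

\section{Proofs for the theorems}

\section*{Appendix 1}

\subsection*{Time reversal}

\begin{proof}[Proof of Theorem \ref{reversal}]
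Fix $\eta$ and put $G(z,b)=\prod_{z'\in\eta}g_b(z,z')$. By (\ref{network}), and by exchanging two finite products,
$$
r(z|\eta)=\int_BG(z,b)\,\nu(db),\qquad
\prod_{z'\in\eta}x_\xi(z')=\lambda^{|\eta|}\prod_{(z,b)\in\xi}G(z,b).
$$
With $h(z,b|\xi)=x_\xi(z)G(z,b)$ we therefore have
$$
v(\xi)\prod_{z'\in\eta}x_\xi(z')\ \e^{-\int x_\xi(z)r(z|\eta)dz}
=\lambda^{|\eta|}\prod_{(z,b)\in\xi}h(z,b|\xi)\ \e^{-\iint h(z,b|\xi)\,\nu(db)\,dz}.
$$
The function $h$ takes values in $[0,\lambda]$ and depends on $\xi$ only through the points strictly \emph{later} than $z$. After the substitution $t\mapsto T-t$, which preserves $d\xi$, it is predictable. So the right side is $\lambda^{|\eta|}$ times a density of the form (\ref{density}) in the variable $\xi$, and
\begin{equation}\label{unnorm}
\int v(\xi)\prod_{z\in\eta}x_\xi(z)\ \e^{-\int x_\xi(z)r(z|\eta)dz}\,d\xi=\lambda^{|\eta|}.
\end{equation}
Multiplication by $w(\eta)$ gives $\int v(\xi)p_{x_\xi}(\eta)\,d\xi=\lambda^{|\eta|}w(\eta)$. Each $p_{x_\xi}$ is a probability density, so integration in $\eta$ gives $\int v\,d\xi=Z_T(\lambda)$. Now divide (\ref{unnorm}) by $Z_T(\lambda)$.
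\end{proof}

\subsection*{Flicker}

We pass from an envelope to a two-valued input by rapid switching, as in \cite{kabanov,davis,wyner}. Let $0\le\sigma<A$ and let $y(z|\eta)\in[0,1]$ be predictable. Take independent uniform variables $U_{k,i}$ on $(0,1)$. For $\delta>0$ and $z=(t,i)$ put
$$
s^\delta(z|\eta)=
\begin{cases}A&\text{if }U_{\lceil t/\delta\rceil,i}\le y(z|\eta),\\ \sigma&\text{otherwise.}\end{cases}
$$
This is a random strategy. It is a random stimulus if $y$ does not depend on $\eta$.

\begin{lemma}\label{flicker}
For $0<\theta\le1$ and every $\eta$ we have $p_{s^\delta}(\eta)\le A^{|\eta|}$ and
$$
\lim_{\delta\to0}\E\,p_{s^\delta}(\eta)^\theta
=w(\eta)^\theta\prod_{z\in\eta}\big(\sigma^\theta+(A^\theta-\sigma^\theta)y\big)\,
\exp\Big(-\theta\int(\sigma+(A-\sigma)y)\,r\,dz\Big).
$$
\end{lemma}

\begin{proof}
The bound is clear from (\ref{density}). For fixed $\eta$ the integral $\int s^\delta r\,dz$ is a sum of at most $N(T/\delta+1)$ independent terms of size at most $A\delta$. Its variance tends to zero, and its mean is $\int(\sigma+(A-\sigma)y)r\,dz$. In the limit we may thus replace it by its mean. For small $\delta$ the spikes of $\eta$ lie in different time cells, so the factors $s^\delta(z|\eta)^\theta$, $z\in\eta$, are independent. Their means are the factors in the stated product.
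\end{proof}

Since $\int A^{|\eta|}d\eta<\infty$, dominated convergence allows us to average this limit over a random choice of $y$, to raise it to the power $1/\theta$ and to integrate in $\eta$.

\subsection*{The capacity}

\begin{proof}[Proof of Theorem \ref{capacity}]
Write $\lambda=\lambda_\theta$ and $Z=Z_T(\lambda)$.

(i) Let $\kappa=(1-\theta)/\theta\in(0,1]$. Take $M$ independent copies of a random stimulus $s$ and decode by maximum likelihood. Gallager's bound \cite{gallager} states that
\begin{equation}\label{gal}
\E\,\varepsilon\le(M-1)^\kappa\int\big(\E\,p_s(\eta)^\theta\big)^{1/\theta}d\eta .
\end{equation}
It follows by bounding the indicator of an error for message $m$ by $\big(\sum_{m'\ne m}(p_{s_{m'}}/p_{s_m})^\theta\big)^\kappa$ and applying Jensen's inequality.

We use the flicker with $\sigma=0$ and $y=x_\xi/(\theta A)$, where $\xi$ is as in Theorem \ref{reversal}. By (\ref{lam}) we have $y\le1$. Lemma \ref{flicker}, (\ref{dual}) and (\ref{lam}) give
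$$
\lim_{\delta\to0}\E\,p_{s^\delta}(\eta)^\theta
=w(\eta)^\theta\Big(\frac{A^\theta}{\theta A}\Big)^{|\eta|}\frac{\lambda^{|\eta|}}{Z}
=\frac{\big(\lambda^{|\eta|}w(\eta)\big)^\theta}{Z}.
$$
The right side of (\ref{gal}) thus tends to $(M-1)^\kappa Z^{1-1/\theta}=((M-1)/Z)^\kappa$. For small $\delta$ it is below $(M/Z)^\kappa$, and some realization of the code has the required error.

(ii) This follows Arimoto's method \cite{arimoto}. For $\theta>1$ and $0\le s\le A$, (\ref{lam}) gives $s^\theta\lambda^{1-\theta}\le\theta s$. Hence for every strategy $s$, on the set $\{w>0\}$ that carries $p_s$,
$$
p_s^\theta\,Q_\lambda^{1-\theta}
=Z^{\theta-1}w\prod_{z\in\eta}s^\theta\lambda^{1-\theta}\ \e^{-\theta\int sr\,dz}
\le Z^{\theta-1}p_{\theta s}.
$$
The function $p_{\theta s}$ has integral one. By H\"older's inequality,
$$
\int_{S_m}p_{s_m}\le\Big(Z\int_{S_m}Q_\lambda\Big)^{(\theta-1)/\theta}.
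$$
We average over $m$ and use concavity together with $\sum_m\int_{S_m}Q_\lambda=1$. This proves (ii).

Finally, $\Gamma(\lambda_\theta)\to\Gamma(A/\e)$ as $\theta\to1$. If $R<\Gamma(A/\e)$, then (i) with $\theta$ close to $1$ shows that $\varepsilon(T,R)\to0$. If $R>\Gamma(A/\e)$, then (ii) with $\theta$ close to $1$ shows that $1-\varepsilon_\fb(T,R)\to0$ exponentially.
\end{proof}

\section*{Appendix 2}

\subsection*{Two coding bounds}

Let $D(p\|Q)=\int p\log(p/Q)$. For a feedback code put $\bar p=\frac1M\sum_mp_{s_m}$. Fano's inequality \cite{cover} gives, for any probability density $Q$ for which the terms are finite,
\begin{equation}\label{fano}
(1-\varepsilon)\log M-\log2\le\frac1M\sum_mD(p_{s_m}\|Q)-D(\bar p\|Q).
\end{equation}
Indeed, the right side is the mutual information between message and pattern. In the other direction we use Shannon's threshold decoder \cite{shannon}.

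\begin{lemma}\label{threshold}
Let $s$ be a random input and, given $s$, let $\eta$ have the law $p_s$. Let $Q$ be a probability density and $K>0$. The code formed by $M$ independent copies of $s$ can be decoded with
$$
\E\,\varepsilon\le\Prob\big(p_s(\eta)<KQ(\eta)\big)+\frac MK+M\,\|\E p_s-Q\|_{L^1}.
$$
\end{lemma}

\begin{proof}
Decode to the first $m$ with $p_{s_m}(\eta)\ge KQ(\eta)$, if there is one. An error requires that the true message fails this test or that another one passes it. The input $s'$ of another message is independent of $\eta$, the law of $\eta$ is $\E p_s$, and the set $\{p_{s'}\ge KQ\}$ has $Q$-measure at most $1/K$.
\end{proof}

\subsection*{Limited firing rate}

\begin{proof}[Proof of Theorem \ref{cost}]
Denote the infimum over $\lambda$ by $F(q)$. For $\lambda\le A/\e$ and any strategy $s$,
\begin{equation}\label{info}
\log\frac{p_s}{Q_\lambda}=\log Z_T(\lambda)+|\eta|\log\frac{A}{\e\lambda}
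+\Big(\sum_{z\in\eta}\log\frac{\e s}{A}-\int sr\,dz\Big).
\end{equation}
By (\ref{mart}) the bracket has mean $\E\int sr\log(s/A)\,dz\le0$. So (\ref{fano}) gives $C_\fb(q)\le F(q)$.

Put $q_\lambda=\lambda\Gamma'(\lambda)$. As the derivative of a differentiable convex function of $\log\lambda$ it is continuous, and it tends to $0$ with $\lambda$. Under $Q_\lambda$,
$$
\frac1T\log\E\,\e^{u|\eta|}\to\Gamma(\lambda\e^u)-\Gamma(\lambda).
$$
By Chernoff's bound $|\eta|/T\to q_\lambda$ in probability, and by convexity $\E|\eta|/T\to q_\lambda$.

Suppose that $\lambda\le A/\e$, $q_\lambda<q$ and $R<R'<\Gamma(\lambda)+q_\lambda\log(A/(\e\lambda))$. Use the flicker with $\sigma=0$ and $y=x_\xi/A$. By Lemma \ref{flicker} and Theorem \ref{reversal}, $\E p_{s^\delta}\to Q_\lambda$ with dominated convergence. For each $T$ choose $\delta$ so small that
$$
M\int(1+|\eta|)\,\big|\E p_{s^\delta}-Q_\lambda\big|\,d\eta\le\frac1T .
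$$
As $s^\delta\in\{0,A\}$, the bracket in (\ref{info}) equals $|\eta|-\int s^\delta r\,dz$ almost surely. It has mean $0$ and variance at most $NAT$. Lemma \ref{threshold} with $K=\e^{R'T}$ now gives $\E\,\varepsilon\to0$.

The firing rate of the random code has mean $q_\lambda+o(1)$. By Markov's inequality it is at most $q$ with probability at least $1-q_\lambda/q-o(1)$. Hence there are codes that obey the constraint and have vanishing error.

If $q_{A/\e}<q$, we take $\lambda=A/\e$ and get $C(q)\ge\Gamma(A/\e)\ge F(q)$. Otherwise every $q'\in(0,q)$ equals $q_\lambda$ for some $\lambda\le A/\e$. Then $C(q)\ge F(q')\ge(q'/q)F(q)$, and we let $q'\to q$. The formula for the refractory neuron follows from (\ref{malthus}).
\end{proof}

\subsection*{The error exponent}

The proof of (\ref{sp}) uses two ideas of Augustin, as presented by Nakibo\u{g}lu \cite{augustin}: the channel is tilted separately on each of many blocks, and the reference law is averaged over the possible tilts.

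\begin{proof}[Proof of Theorem \ref{exponent}]
Since $\Gamma(\lambda_\theta)\le N\theta A$, the function $E$ is finite on $(0,\infty)$. It is non-negative and convex, hence continuous. Fix $0<R_0<R_1<R$ and $\alpha>0$, and put $\theta_0=R_0/(NA)<1$. For a block length $L$ consider the activities
$$
\lambda^{(j)}=\lambda_1\e^{-j/L},\qquad 0\le j<J:=\lceil L\log(\lambda_1/\lambda_{\theta_0})\rceil+1 .
$$
Choose $L$ so large that $R_0L+NA+\log J+1\le R_1L$ and
\begin{equation}\label{Lchoice}
\frac{1-\theta}{\theta}\big(\log Z_L(\lambda_\theta)-R_0L\big)\le(E(R_0)+\alpha)L\qquad(\theta_0\le\theta\le1).
\end{equation}
This is possible by the locally uniform convergence to $\Gamma$. Take a feedback code of rate $R$. Extend it by zero input to $n=\lceil T/L\rceil$ blocks of length $L$, so that $M\ge\e^{R(n-1)L}$.

\emph{One block.} Fix a message with strategy $s$, a block, and the spikes before the block. Let $\zeta$ be the pattern in the block. Define $Z'(\lambda)$ and $Q'_\lambda(\zeta)$ like $Z_L$ and $Q_\lambda$, but with the earlier spikes included in $r$. They do not depend on the message, and $1\le Z'\le Z_L$.

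For $\theta\in[\theta_0,1]$ let $p^{(\theta)}$ be the conditional density of $\zeta$ under the input
$$
s^{(\theta)}=s^\theta\lambda_\theta^{1-\theta}=\theta s^\theta A^{1-\theta},\qquad\theta s\le s^{(\theta)}\le\theta A .
$$
Thus $p^{(1)}$ is the true density. Almost surely under $p^{(\theta)}$ we may define
\begin{align*}
X_\theta&=\log\frac{p^{(\theta)}}{Q'_{\lambda_\theta}}
=\log Z'(\lambda_\theta)+\sum_{z\in\zeta}\log\frac{s^{(\theta)}}{\lambda_\theta}-\int s^{(\theta)}r\,dz,\\
Y_\theta&=\log\frac{p^{(\theta)}}{p^{(1)}}
=\sum_{z\in\zeta}\log\frac{s^{(\theta)}}{s}-\int(s^{(\theta)}-s)r\,dz,
\end{align*}
with integrals over the block. In the following combination the sums cancel:
\begin{equation}\label{combine}
\theta Y_\theta+(1-\theta)X_\theta=(1-\theta)\log Z'(\lambda_\theta)-\int(s^{(\theta)}-\theta s)r\,dz
\le(1-\theta)\log Z_L(\lambda_\theta).
\end{equation}
Write $\E_\theta$ for the expectation under $p^{(\theta)}$. By (\ref{mart}),
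$$
\E_\theta X_\theta=\log Z'(\lambda_\theta)+\E_\theta\int s^{(\theta)}r\,\log\frac{s^{(\theta)}}{\e\lambda_\theta}\,dz .
$$
This is continuous in $\theta$ by dominated convergence. By (\ref{lam}) it is at most $N\theta AL$, which equals $R_0L$ at $\theta=\theta_0$.

Select the largest $\theta\in[\theta_0,1]$ with $\E_\theta X_\theta\le R_0L$. It is a measurable function of the earlier spikes. Either $\theta=1$ and $Y_\theta=0$, or $\theta<1$ and $\E_\theta X_\theta=R_0L$. In both cases, by (\ref{combine}) and (\ref{Lchoice}),
$$
\E_\theta Y_\theta\le(E(R_0)+\alpha)L .
$$
Let $Q'=\frac1J\sum_jQ'_{\lambda^{(j)}}$. Some $\lambda^{(j)}$ lies in $[\lambda_\theta\e^{-1/L},\lambda_\theta]$, so that $Q'_{\lambda_\theta}\le J\e^{|\zeta|/L}Q'$. Hence
$$
\log\frac{p^{(\theta)}}{Q'}\le X':=X_\theta+\frac{|\zeta|}{L}+\log J,\qquad \E_\theta X'\le R_1L-1 .
$$
The function $s^{\theta_0}\log^2s$ is bounded on $(0,A]$. So by (\ref{mart}) the variances of $X'$ and $Y_\theta$ are bounded by a constant that depends only on $N,A,L,\theta_0$.

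\emph{All blocks.} Let $\tilde p_m$ be the product over the blocks of the conditional densities selected for message $m$, and let $Q$ be the product of the conditional densities $Q'$. Both are probability densities, and $Q$ does not depend on $m$. Under $\tilde p_m$ the variables $X'$ and $Y_\theta$, centered at their conditional means, are martingale differences with bounded variance. By Chebyshev's inequality the set
$$
F_m=\big\{\tilde p_m\le\e^{nLR_1}Q\big\}\cap\big\{\tilde p_m\le\e^{nL(E(R_0)+2\alpha)}p_{s_m}\big\}
$$
has $\tilde p_m$-measure at least $\frac12$ for large $n$, uniformly in the code and the message. Therefore
$$
\int_{F_m\setminus S_m}p_{s_m}\ge\e^{-nL(E(R_0)+2\alpha)}\Big(\frac12-\e^{nLR_1}\int_{S_m}Q\Big).
$$
Averaging over $m$ yields
$$
\varepsilon\ge\e^{-nL(E(R_0)+2\alpha)}\Big(\frac12-\frac{\e^{nLR_1}}{M}\Big).
$$
The last fraction tends to zero. Letting $T\to\infty$, then $\alpha\to0$ and $R_0\to R$, we obtain (\ref{sp}).

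If $R\ge\Gamma(A/4)$, the terms with $\theta\le\frac12$ in the definition of $E(R)$ are not positive. So $E(R)$ is the supremum over $\frac12\le\theta<1$, and Theorem \ref{capacity}(i) gives $\liminf-\frac1T\log\varepsilon(T,R)\ge E(R)$. Since $\varepsilon_\fb\le\varepsilon$, the theorem follows.
\end{proof}

\section*{Appendix 3}

Here we prove Theorem \ref{dark}. The constants $\mu,\beta$ are chosen so that the strictly convex function
$$
\varphi(s)=s\log(s/\mu)-s+\beta
$$
vanishes at $\sigma$ and $A$. It is negative in between, with minimum $\beta-\mu$ at $s=\mu$. Also $\beta=\sigma+\sigma\log(\mu/\sigma)$. Thus $\sigma<\beta<\mu<A$.

\subsection*{The capacity with feedback}

The left side of the equation in (i) decreases from $\mu/\beta>1$ to $0$ as $c$ runs through $[0,\infty)$. So the root $c$ exists and is unique. Define
\begin{equation}\label{W}
W(a)=\mu\int_0^\infty r(a+u)\,\e^{-cu-\beta(H(a+u)-H(a))}du .
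\end{equation}
Then $W(0)=1$, and integration by parts gives
$$
W(a)=\frac\mu\beta\Big(1-c\int_0^\infty\e^{-cu-\beta(H(a+u)-H(a))}du\Big).
$$
Hence $W$ is non-decreasing with limit $W(\infty)=\mu/(c+\beta)$, and $W(\infty)>1$ unless $r\equiv1$. By (\ref{W}), $W$ is Lipschitz and
$$
\frac{\mu r}{W}=c+\beta r-\frac{W'}{W}\qquad\text{almost everywhere.}
$$
This also holds at age $\infty$, with $W'=0$.

Let $Q$ be the output density for the strategy $s_*=\mu/W(a(t))$, which takes values in $[\beta,\mu]$. We integrate the last equation between consecutive spikes. The values of $W$ at the spikes cancel in (\ref{density}), and for almost every $\eta$
$$
Q(\eta)=\mu^{|\eta|}w(\eta)\,\e^{-cT-\beta\int r\,dt}\ \frac{W(a(T))}{W(\infty)} .
$$
For any strategy $s$ with values in $[\sigma,A]$ it follows that
\begin{equation}\label{darkinfo}
\log\frac{p_s}{Q}=cT+O(1)+\int\varphi(s)r\,dt+\Big(\sum_{t\in\eta}\log\frac s\mu-\int sr\log\frac s\mu\,dt\Big).
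\end{equation}
The term $O(1)$ lies in $[0,\log(\mu/\beta)]$. By (\ref{mart}) the bracket has mean $0$ and variance $O(T)$. As $\varphi\le0$, inequality (\ref{fano}) becomes
\begin{equation}\label{darkfano}
(1-\varepsilon)\log M\le cT+O(1)-D(\bar p\|Q),
\end{equation}
and $C^\sigma_\fb\le c$.

Conversely, use the flicker with $y=(s_*-\sigma)/(A-\sigma)$. Then $\varphi(s^\delta)=0$, and $\E p_{s^\delta}\to Q$ in $L^1$ by Lemma \ref{flicker}. For $R<R'<c$ apply Lemma \ref{threshold} with $K=\e^{R'T}$, taking $\delta$ sufficiently small for each $T$. By (\ref{darkinfo}) the error tends to zero. This proves (i).

\subsection*{Small spontaneous activity}

Clearly $C^\sigma\le C$. Let $R<C$ and fix $\theta\in[\frac12,1)$ such that $R<\Gamma(\lambda)$ for $\lambda=\lambda_\theta$. Use $y=x_\xi/(\theta A)$ as in Appendix 1, now with the lower level $\sigma$. Since $\sigma+(A-\sigma)y\ge Ay$, Lemma \ref{flicker} gives
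$$
\lim_{\delta\to0}\E\,p_{s^\delta}(\eta)^\theta\le w(\eta)^\theta\sum_{\zeta\subset\eta}\sigma^{\theta|\eta\setminus\zeta|}\,
\E\Big[\prod_{t\in\zeta}A^\theta y(t)\ \e^{-\int x_\xi(t)r(t|\eta)dt}\Big].
$$
Looking at the last spike of $\eta$ before $t$, we see that
$$
r(t|\zeta)-r(t|\eta)\le\sum_{t'\in\eta\setminus\zeta,\ t'<t}\big(1-r(t-t')\big).
$$
Put $\tau=\int_0^\infty(1-r)$. Replacing $r(t|\eta)$ by $r(t|\zeta)$ in the exponent costs at most a factor $\e^{A\tau|\eta\setminus\zeta|}$. After this change the expectation equals $\lambda^{\theta|\zeta|}/Z_T(\lambda)$, by (\ref{dual}) and (\ref{lam}). Summing over $\zeta$ we get
$$
\lim_{\delta\to0}\E\,p_{s^\delta}(\eta)^\theta\le\frac{\big(\tilde\lambda^{|\eta|}w(\eta)\big)^\theta}{Z_T(\lambda)},\qquad
\tilde\lambda=\big(\lambda^\theta+\sigma^\theta\e^{A\tau}\big)^{1/\theta}.
$$
By (\ref{gal}) there are codes with $\varepsilon\le M^\kappa Z_T(\tilde\lambda)Z_T(\lambda)^{-1-\kappa}$. The exponential rate of this bound is $\kappa(R-\Gamma(\lambda))+\Gamma(\tilde\lambda)-\Gamma(\lambda)$, which is negative for small $\sigma$. This proves (ii).

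\subsection*{The gain from feedback}

By (i) and (\ref{darkfano}) it suffices to show that $D(\bar p\|Q)$ grows at least linearly in $T$, uniformly over codes without feedback. We construct a test on a short window that separates $Q$ from all stimuli.

Choose $a_0>0$ with $W(a_0)>1$. Consider a window $(t,t+\ell]$ with $\ell<1$, and condition on a past for which the time $a$ since the last spike in $(0,t]$ satisfies $a_0\le a\le\infty$. Let $\zeta$ be the pattern in the window. For $k=1,2,3$ let $\Delta_k$ be the set of patterns in the window with exactly $k$ spikes, at mutual distances at least $\ell^2$. Its measure is $(1+O(\ell))\ell^k/k!$. Put
$$
\psi_k(\zeta)=\frac{k!}{\ell^k}\prod_{u\in\zeta}\frac{1}{r(a(u))}\quad\text{on }\Delta_k,\qquad\psi_k=0\quad\text{elsewhere.}
$$
Since $r>0$, these functions are bounded by $6\ell^{-3}r(a_0)^{-1}r(\ell^2)^{-2}$.

For a stimulus $s$ with average $\bar s$ over the window, (\ref{density}) gives the conditional expectation
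$$
\E_s\psi_k=\frac{k!}{\ell^k}\int_{\Delta_k}\prod_{u\in\zeta}s(u)\,\big(1+O(\ell)\big)\,d\zeta=\bar s^{\,k}+O(\ell).
$$
Under $Q$ the input is $\mu/W(a)+O(\ell)$ at the first spike in the window. At the later ones it is $\mu+O(\ell)$, because $W(0)=1$. Therefore
$$
\E_Q\psi_k=\frac{\mu^k}{W(a)}+O(\ell).
$$
The error terms are uniform in $s$, $t$ and the past. Now let
$$
\pi(x)=(x-\sigma)(x-\mu)^2=\sum_{k=0}^3\pi_kx^k,\qquad\psi=\pi_0+\sum_{k=1}^3\pi_k\psi_k .
$$
As $\bar s\ge\sigma$ and $\pi(\mu)=0$, we obtain
$$
\E_s\psi=\pi(\bar s)+O(\ell)\ge-O(\ell),\qquad
\E_Q\psi=-\sigma\mu^2\Big(1-\frac1{W(a)}\Big)+O(\ell).
$$
Since $W(a)\ge W(a_0)>1$, we can fix $\ell$ so small that $\E_s\psi-\E_Q\psi$ is bounded below by a positive constant.

Under $\bar p$, the conditional law of the window is a mixture of the conditional laws for the stimuli $s_m$, so the same lower bound holds for it. As $\psi$ is bounded, this law is at a total variation distance from the conditional law under $Q$ that is bounded away from zero. By Pinsker's inequality \cite{cover} the conditional relative entropy is at least a constant $c_1>0$.

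The firing intensity never exceeds $A$, so the event $a\ge a_0$ has $\bar p$-probability at least $\e^{-Aa_0}$ at the start of each window. The chain rule for relative entropy over consecutive windows gives
$$
D(\bar p\|Q)\ge\lfloor T/\ell\rfloor\,c_1\e^{-Aa_0}.
$$
By (\ref{darkfano}), $C^\sigma\le c-c_1\e^{-Aa_0}/\ell<C^\sigma_\fb$. This proves (iii) and completes the proof of Theorem \ref{dark}. \qed

\end{document}
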